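# The Price of Ignoring the Data in AI-Assisted Scientific Data Collection

Claude

*Autonomous unpublished manuscript*

## Abstract

In the framework of Mandel et al. (2021), an AI system collects data while a scientist marks the interesting points of the estimated curve. Their algorithm, TESA, never reads the measurements and acts on the marks alone. We ask what this design choice costs, and answer exactly for their Critical Points user, who marks peaks and troughs. With observations in $[0,1]$, the minimax margin-weighted regret over $T$ rounds is $\Theta(\sqrt T)$ for algorithms that read the data and $\Theta(T^{4/7})$ for algorithms that do not. The lower bound holds even if the scientist's rule is known. The upper bound is attained by a simple algorithm that only remembers when the marks last changed. We also determine the regret exponent when the x-values form an arbitrary graph. It depends only on the maximum degree, equals $3/5$ for degree three, and tends to $2/3$.

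## Introduction

Scientists can often recognize an interesting result more easily than they can describe one in advance. Mandel et al. (2021) therefore propose that an AI system repeatedly display its estimate of a response curve, let the scientist mark "keypoints" on it, and direct samples toward them. In a footnote, they observe that their algorithm makes no use of the sampled y-values, and they list practical advantages of this. We call such an algorithm *blind*. A blind algorithm still learns about the data, because the marks change as the estimate fluctuates. Does it learn enough?

Suppose a scientist marks any condition whose response exceeds that of both neighbors by a set amount, and one condition qualifies with a small margin $\Delta$. This peak stays hidden as long as *either* neighbor is overestimated, so the neighbors can take turns hiding it. If one neighbor almost always returns the same value and rarely a lower one, it hides the peak for about $1/\Delta$ samples with constant probability. If the other is noisy, it then hides the peak until sample $1/\Delta^2$ with probability about $\sqrt\Delta$. Throughout, a blind algorithm receives exactly the feedback it would receive on a flat curve.

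In this paper we show that no sampling schedule avoids this difficulty, and that no environment is worse by more than a constant factor. The resulting minimax regrets are as follows.

| Algorithm | x-values | Minimax regret |
|---|---|---|
| Reads the data | any graph | $\Theta(T^{1/2})$ |
| Blind | a line, as in Mandel et al. | $\Theta(T^{4/7})$ |
| Blind | maximum degree 3 | $T^{3/5+o(1)}$ |
| Blind | maximum degree $d$ | $T^{\gamma_d+o(1)}$, with $\gamma_d$ given in Theorem 4 |

## Related Work

Mandel et al. (2021) prove that TESA is asymptotically zero-regret when the scientist judges each point correctly after finitely many samples. They do not give rates or study the cost of discarding the y-values.

The closest work is that of Maran et al. (2024), whose bandit learner sees only the ranking of the arms' sample means. They show that logarithmic instance-dependent regret is impossible, but that $\tilde O(\sqrt T)$ worst-case regret is attainable with Gaussian noise. Vial, Shakkottai, and Srikant (2020) show that one bit of feedback suffices for upper confidence bound policies when the designer chooses what the bit encodes. Neither setting exhibits a polynomial loss in minimax regret. We prove such a loss and identify its order.

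Our analysis concerns *persistence*, the probability that a random process stays in a region for a long time (Bray, Majumdar, and Schehr 2013). Persistence exponents in cones are known for Brownian motion (Spitzer 1958; DeBlassie 1987; Bañuelos and Smits 1997). Denisov and Wachtel (2015) transfer them to random walks with a fixed step distribution by coupling with Brownian motion, a method we also use. A minimax bound must hold uniformly over step distributions, and this changes the answer: the Brownian exponent for our problem is $1/3$, while the exponent that determines the regret is $1/4$.

## Problem Setup

The x-values $\mathcal X=\{1,\dots,N\}$ are the vertices of a graph with maximum degree $d\ge2$. In the original framework this graph is a line, so $d=2$. An environment $\mathcal E$ assigns to each $i$ an arbitrary distribution on $[0,1]$ with mean $\mu_i$. We regard each x-value as having an infinite list of independent observations, revealed in order.

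Fix a threshold $o\in(0,1/4]$. An x-value $i$ with at least two neighbors is a *peak* of $\nu\in\mathbb R^N$ if $\nu_i>\nu_j+o$ for every neighbor $j$. It is a *trough* if $\nu_i<\nu_j-o$ for every neighbor $j$. Let $\kappa(\nu)$ be the set of peaks and troughs. The true keypoints are $K=\kappa(\mu)$.

In each round $t=1,\dots,T$, the algorithm chooses a possibly empty set $J_t\subseteq\mathcal X$ and samples each of its members once. The scientist then views the vector $\hat f$ of sample means. She marks $i$ if it is a peak or trough of $\hat f$, provided that $i$ and its neighbors each have at least $n_0\ge1$ samples.

This is the Critical Points user of Mandel et al., up to a convention for ties that plays no role here. They take $o=0.05$. Their condition on confidence interval widths amounts to a choice of $n_0$, since those widths depend only on sample counts.

A **blind** algorithm chooses $J_t$ from the earlier marks and a random seed. A **sighted** algorithm may also use the observations. Both may know $T$, the graph, $o$, and $n_0$.

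We write $\lesssim$ and $\gtrsim$ for inequalities up to constants that depend only on the graph, $o$, and $n_0$. These constants never depend on $\mathcal E$. We take $T$ to be sufficiently large.

## Defining Regret

The optimal algorithm of Mandel et al. cycles through $K$, which in our notation means $J_t=K$ in every round. We count departures from this allocation and weight them by the *margin*

$$\Delta=\min\bigl\{1,\ \inf\{\|\nu-\mu\|_\infty:\kappa(\nu)\ne K\}\bigr\}.$$

The regret is

$$R_T=\Delta\cdot E\sum_{t=1}^T|J_t\,\triangle\,K|, \tag{1}$$

where $\triangle$ denotes symmetric difference. Thus a worst-case regret of $\rho$ means that at most $\rho/\Delta$ samples are wasted or omitted, in expectation, in every environment.

This definition differs from the score-based regret of Mandel et al. Without the weight, the worst case would be dominated by near-ties that no algorithm can resolve. Weighting by the gap is the usual remedy in sequential trials (Vogel 1960; Anscombe 1963).

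We first record the benchmark. The argument is a standard explore-then-commit analysis, with the confidence radius used by Perchet et al. (2016).

**Theorem 1.** *The minimax regret of sighted algorithms is $\Theta(\sqrt T)$.*

*Proof.* Sample every x-value until committing. After each round $n=1,2,4,\dots$, let $\rho_n=\sqrt{\ln(T/n)/n}$. If $\kappa$ is constant on the $\ell_\infty$ ball of radius $\rho_n$ around $\hat f$, commit to sampling $\kappa(\hat f)$ from then on. Write $e_n=\|\hat f-\mu\|_\infty$.

If the algorithm does not commit at $n$, then $\Delta\le e_n+\rho_n$. Exploring for the next $n$ rounds therefore contributes at most $Nn(Ee_n+\rho_n)\lesssim\sqrt{n(1+\ln(T/n))}$.

A wrong commitment at $n$ requires $e_n\ge\max(\Delta,\rho_n)$. By Hoeffding's inequality this has probability at most $2N(n/T)e^{-n\Delta^2}$, so it contributes $\lesssim\Delta ne^{-n\Delta^2}\le\sqrt n$. Both bounds sum to $O(\sqrt T)$ over the powers of two.

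For the lower bound, let one x-value of degree $d$ return $\frac12+o\pm\frac o4$, and let all others return $\frac12$. Give the sign mean $+\varepsilon$ in one environment and $-\varepsilon$ in another, where $\varepsilon=1/(4\sqrt T)$. The two environments have different keypoints and margins $\gtrsim\varepsilon$. By Pinsker's inequality, the laws of their histories are within total variation distance $1/2$. In each round the two probabilities of $J_t\ne K$ thus sum to at least $1/2$, so one environment has regret $\gtrsim\varepsilon T$. □

## Properties of Blind Algorithms

Fix an x-value $i$ of degree $d$ and put $w=o/4$. For $0<\delta\le w$, a *$\delta$-peak* is an environment in which:

- $i$ always returns $\frac12+o-\frac\delta2$;
- each neighbor of $i$ has support in $[\frac12-w,\frac12+w]$ and mean at most $\frac12-\delta$;
- every other x-value always returns $\frac12$.

**Lemma 1.** *A $\delta$-peak has $K=\{i\}$ and $\Delta\ge\delta/4$. Nothing is marked while some neighbor of $i$ is unsampled or has sample mean at least $\frac12$.*

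*Proof.* Any x-value other than $i$ with at least two neighbors has a neighbor other than $i$. Their values differ by at most $o/2$, so it is never a peak or trough, even after a perturbation of size $\delta/4$. The value at $i$ exceeds each neighbor's true mean by at least $o+\delta/2$, which gives the first claim. It exceeds $\frac12$ by less than $o$ and is never a trough, which gives the second. □

Given its seed, a blind algorithm that never receives a mark follows a fixed sequence of sets. We call this its *silent schedule*. For an integer $m$, call a neighbor of $i$ *slow* if, whenever it has at least $m$ samples in the silent schedule, so do all neighbors of $i$. Some neighbor is always slow: one that reaches $m$ samples last, or never.

**Lemma 2.** *Suppose a blind algorithm has worst-case regret $R$, and let $g\ge4R/o$. For every $m$ there is a neighbor $j$ of $i$ such that, with probability at least $1/(2d)$ over the seed, $j$ is slow and the silent schedule takes at most $g$ samples.*

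*Proof.* If all observations equal $\frac12$, then $K=\emptyset$, $\Delta\ge o/2$, and nothing is ever marked. The silent schedule therefore takes at most $2R/o$ samples in expectation. By Markov's inequality it takes at most $g$ with probability at least $1/2$. On this event one of the $d$ neighbors is slow. □

**Theorem 2.** *If $d=2$, every blind algorithm has worst-case regret $\gtrsim T^{4/7}$.*

*Proof.* Let $R$ be the worst-case regret and $g=\lceil4R/o\rceil+g_0$, where $g_0$ is a large constant. We may assume $g\le T/2$, since otherwise $R\gtrsim T$. Put $\varepsilon=g^{-1/2}$ and $m=\lceil\sqrt g\rceil$, and take $j$ from Lemma 2.

Construct a $w\varepsilon$-peak as follows. Neighbor $j$ returns $\frac12-w$ with probability $\varepsilon$, and $\frac12$ otherwise. The other neighbor returns $\frac12\pm w$, where the sign has mean $-\varepsilon$. Let $V_s$ be the sum of its first $s$ signs. Consider the independent events

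$$G_1=\{\text{the first $m$ observations of $j$ equal }\tfrac12\},\qquad G_2=\{V_s\ge0\text{ for }m\le s\le g\}.$$

We have $P(G_1)=(1-\varepsilon)^m\gtrsim1$.

To bound $P(G_2)$, first suppose the signs are fair. With probability $\gtrsim1$ we have $V_m\in[\sqrt m,2\sqrt m]$. From any such value, the reflection principle shows that $G_2$ has probability at least $c\sqrt{m/g}$ for an absolute $c>0$. Optional stopping and Markov's inequality bound the conditional probability of $G_2\cap\{V_g>C\sqrt g\}$ by $(3/C)\sqrt{m/g}$. For $C=6/c$, the event $G_2\cap\{V_g\le C\sqrt g\}$ therefore has probability $\gtrsim\sqrt{m/g}$. On this event, the likelihood ratio of biased to fair signs is

$$(1-\varepsilon^2)^{g/2}\left(\frac{1-\varepsilon}{1+\varepsilon}\right)^{V_g/2}\gtrsim1.$$

Hence $P(G_2)\gtrsim g^{-1/4}$.

Suppose the seed is as in Lemma 2 and $G_1\cap G_2$ occurs. While $j$ has fewer than $m$ samples in the silent schedule, $G_1$ and Lemma 1 prevent any mark. Afterward the other neighbor has between $m$ and $g$ samples, so $G_2$ prevents any mark. By induction on the rounds, the algorithm follows its silent schedule to the end. It thus omits $i$ in at least $T/2$ rounds, and

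$$R\gtrsim\varepsilon\cdot T\cdot g^{-1/4}=Tg^{-3/4}.$$

Since $g\lesssim R+1$, we obtain $R\gtrsim T^{4/7}$. □

## A Minimax-Optimal Blind Algorithm

We borrow from TESA the idea that a late change in the marks calls for deeper exploration. Algorithm 1 samples everything until the marks have been stable for long enough. It needs neither $o$ nor $n_0$.

> **Algorithm 1: Stable Marks**
>
> **Input:** horizon $T$, exponent $\gamma\in(1/2,1)$.
>
> **For** $t=1,\dots,T$:
>
> 1. Sample every x-value and receive the marks $\hat K_t$.
> 2. If $t=1$ or $\hat K_t\ne\hat K_{t-1}$, set $b\leftarrow t$.
> 3. If $t\ge4T^\gamma b^{1-\gamma}$, leave the loop and sample $\hat K_t$ in all remaining rounds.

### From Regret to Persistence

Let $U_0,\dots,U_d$ be independent walks, each the centered partial sums of an i.i.d. $[0,1]$-valued sequence. Put $X_j=U_j-U_0$ for $j=1,\dots,d$. The steps of $X_j$ lie in $[-2,2]$ and have variance $\sigma_j^2\le1$. For $\Delta\in(0,1]$ and integers $1\le m\le n$, define

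$$H(m,n)=\Bigl\{\max_jX_j(s)\ge\Delta s\ \text{ for all integers }s\in[m,n]\Bigr\}.$$

**Lemma 3.** *Let $0<\vartheta<1/2$ and $A\ge1$. Suppose that for all such walks, all $\Delta$, and all $m\le n\le4T$,*

$$\Delta\,P(H(m,n))\le A\,m^{\vartheta}n^{-1/2-\vartheta}. \tag{2}$$

*Then Algorithm 1 with $\gamma=2/(3+2\vartheta)$ has $R_T\lesssim AT^\gamma$ in every environment.*

*Proof.* Assume $\Delta>0$. Let $\hat f_s$ be the vector of means of the first $s$ observations, and let $\Lambda$ be the last $s$ with $\|\hat f_s-\mu\|_\infty\ge\Delta$, or zero if there is none. Sample means form a reverse martingale, so the maximal form of Hoeffding's inequality gives $P(\Lambda\ge s)\le2Ne^{-2s\Delta^2}$. We always have $b\le\max(n_0,\Lambda+1)$. The rounds before commitment therefore contribute

$$\lesssim\Delta T^\gamma E(\Lambda+1)^{1-\gamma}\lesssim T^\gamma\Delta^{2\gamma-1}\le T^\gamma.$$

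Now suppose the algorithm commits wrongly with $2^k\le b<2^{k+1}$. Put

$$m=\max(2^{k+1},n_0,\lceil1/o\rceil),\qquad n=\lfloor4T^\gamma2^{k(1-\gamma)}\rfloor.$$

Then $m\le n\le4T$, and a single x-value $i$ is misjudged in every round from $m$ to $n$.

If $i$ is a true peak, the definition of $\Delta$ gives $\mu_i-\mu_j\ge o+\Delta$ for each neighbor $j$. In each round $s\in[m,n]$, some neighbor has $\hat f_s(i)-\hat f_s(j)\le o$. Hence $H(m,n)$ occurs, with $U_0$ the walk of $i$ and the other $U_j$ those of its neighbors. If $i$ has fewer than $d$ neighbors, we add arbitrary independent walks, which only enlarges the event. True troughs are handled by replacing each observation $y$ with $1-y$.

If $i\notin K$, it is displayed as a peak or trough in each of these rounds. A difference of sample means moves by at most $2/(s+1)<2o$ from round $s$ to $s+1$, so the type cannot change. By symmetry, say it is a peak. The definition of $\Delta$ supplies a fixed neighbor $j$ with $\mu_i-\mu_j\le o-\Delta$, and this difference is overestimated by at least $\Delta$ throughout. After replacing $y$ with $1-y$, this again implies an event $H(m,n)$.

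A wrong commitment costs at most $\Delta NT$. Using (2) and $\gamma(\frac12+\vartheta)=1-\gamma$, the total contribution is

$$\lesssim AT\sum_{k\ge0}2^{k\vartheta}\bigl(T^\gamma2^{k(1-\gamma)}\bigr)^{-1/2-\vartheta}=AT^\gamma\sum_{k\ge0}2^{k(1/2-\gamma)}\lesssim AT^\gamma.\qquad\square$$

### Persistence for Arbitrary Bounded Noise

Besides the classical inequalities of Bernstein, Harris, and Rosenthal, we use two published results.

Let $D_k=\mathbb R^k\setminus(-\infty,0]^k$ and $\theta_1=1/2$. For $k\ge2$, define $\theta_k>0$ by requiring $2\theta_k(2\theta_k+k-2)$ to be the first Dirichlet eigenvalue of the spherical Laplacian on $D_k\cap S^{k-1}$. For $k=2$ this set is an arc of length $3\pi/2$, so $\theta_2=1/3$.

**Fact 1** (Spitzer 1958; DeBlassie 1987; Bañuelos and Smits 1997). *The probability that standard Brownian motion started at $(1,\dots,1)$ stays in $D_k$ until time $t$ is asymptotic to a positive constant times $t^{-\theta_k}$.*

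In particular, $\theta_k$ is nonincreasing in $k$.

**Fact 2** (Sakhanenko 1985; see also Shao 1995). *Let $p>2$. Independent centered variables $Y_1,\dots,Y_n$ can be coupled with independent centered Gaussians $Y_1',\dots,Y_n'$ of the same variances so that*

$$E\max_{s\le n}\Bigl|\sum_{l\le s}(Y_l-Y_l')\Bigr|^p\le C_p\sum_{l\le n}E|Y_l|^p,$$

*where $C_p$ depends only on $p$.*

Applying Fact 2 to each $U_j$ separately couples these walks with independent Brownian motions $B_j$ of matching variances. When $\sigma_j>0$, we write $\xi_j=(B_j-B_0)/\sigma_j$.

**Lemma 4.** *For any $k$ of the processes $\xi_j$ and any $a,t>0$,*

$$P\Bigl(\max_j\xi_j(s)\ge-a\text{ for all }s\le t\Bigr)\lesssim(a^2/t)^{\theta_k}.$$

*Proof.* Their covariance matrix at time one is $Q+vv^\top$, where $Q$ is diagonal and $Q,v$ have nonnegative entries. If $Q$ is invertible, put $u=Q^{-1/2}v$ and $M=Q^{1/2}(I+uu^\top)^{1/2}$. The second factor equals $I+\beta uu^\top$ for some $\beta\ge0$. Thus $M$ has nonnegative entries and $MM^\top=Q+vv^\top$. For singular $Q$, a subsequential limit gives such an $M$.

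We may therefore write $\xi=MW$, with $W$ a standard Brownian motion in $\mathbb R^k$. Each row of $M$ has Euclidean norm one, and so has sum at least one. If every coordinate of $W$ is at most $-2a$, the same holds for $\xi$. The event thus forces $W+2a(1,\dots,1)$ to stay in $D_k$. Fact 1 and Brownian scaling finish the proof. □

The next lemma transfers the exponent $1/3$ to walks with a small loss. The bound becomes useful only after about $\sigma^{-2}$ steps, and the construction in Theorem 2 exploits exactly this delay.

**Lemma 5.** *Let $d=2$ and $\sigma=\min(\sigma_1,\sigma_2)>0$. Then*

$$P(H(m,n))\lesssim\left(\frac{m+\sigma^{-2}}{n}\right)^{3/10}.$$

*Proof.* Put $u=m+\sigma^{-2}$ and $\rho=n/u$. We may assume $\rho\ge2$. Apply Fact 2 with $p=40$. The steps of $U_0$ and $U_j$ are bounded by one in absolute value, so their $p$th absolute moments are at most $\sigma_j^2$. Hence

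$$E\max_{s\le n}|X_j(s)/\sigma_j-\xi_j(s)|^p\lesssim n\sigma_j^{2-p}\le nu^{p/2-1}.$$

The same bound holds for the $p$th moments of $|\xi_j(m)|$ and of the largest oscillation of $\xi_j$ over an interval $[s,s+1]$ with integer $s<n$.

Let $a=\sqrt u\,\rho^{2/p}$. By Markov's inequality, all these quantities are at most $a$ except with probability $\lesssim1/\rho$. Outside that exception, $H(m,n)$ implies $\max_j(\xi_j(s)-\xi_j(m))\ge-3a$ for all real $s\in[m,n]$. Since $n-m\ge n/2$, Lemma 4 bounds the probability of this by $\lesssim(a^2/n)^{1/3}=\rho^{-3/10}$. □

For a single walk we need a bound with no loss. The use of Harris's inequality below follows Denisov, Sakhanenko, and Wachtel (2018).

**Lemma 6.** *Let $X$ be a centered random walk with steps in $[-2,2]$ of variance $\sigma^2$. For $x,y>0$,*

$$P\bigl(x+X(s)>0\text{ for all }s\le t,\ \ x+X(t)\ge y\bigr)\lesssim\frac{x+1}{y+\sigma\sqrt t}.$$

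*Proof.* Let $G$ be the event that $x+X$ stays positive through time $t$. Its first nonpositive value is at least $-2$, so optional stopping gives $E[x+X(t);G]\le x+2$. The probability in question is therefore at most $(x+2)/y$.

Both $\mathbf 1_G$ and $X(t)^+$ are increasing functions of the steps. Harris's inequality gives

$$P(G)\,EX(t)^+\le E[X(t)^+;G]\le x+2.$$

If $\sigma^2t\ge1$, then $EX(t)^4\le7\sigma^4t^2$, and Hölder's inequality gives $EX(t)^+=\frac12E|X(t)|\gtrsim\sigma\sqrt t$. Thus $\sigma\sqrt t\,P(G)\lesssim x+1$. This also holds trivially when $\sigma^2t<1$. Combining the two bounds proves the lemma. □

We can now prove the main estimate. The walk with smaller variance can help hide a peak only up to a certain time, after which the other must do so alone.

**Lemma 7.** *If $d=2$, then $\Delta\,P(H(m,n))\lesssim m^{1/4}n^{-3/4}$.*

*Proof.* Order the walks so that $\sigma_1\ge\sigma_2=\sigma$. Define

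$$\ell=\lceil\max(m,\Delta^{-1},\sigma^2\Delta^{-2})\rceil,\qquad r=\min(\ell,n),\qquad Z=\Delta n+\sigma_1\sqrt n,$$

and let $q=\min\{1,(m+\sigma^{-2})/r\}^{1/4}$, with $q=1$ if $\sigma=0$. Lemma 5 gives $P(H(m,r))^{5/6}\lesssim q$.

Put $\ell_k=2^k\ell$. Let $F_0$ be the whole probability space, and for $k\ge1$ let

$$F_k=\{X_2(s)\ge\Delta s\text{ for some }s\in[\ell_{k-1},\ell_k)\}.$$

By the maximal form of Bernstein's inequality and the choice of $\ell$,

$$P(F_k)\le\exp\left(-\frac{\Delta^2\ell_{k-1}^2}{2\sigma^2\ell_k+\frac43\Delta\ell_{k-1}}\right)\le e^{-c2^k}\qquad(k\ge1)$$

for an absolute $c>0$. Almost surely there is thus a largest $k$ for which $F_k$ occurs. Let $H_k$ be the part of $H(m,n)$ on which this index equals $k$. We claim that

$$Z\,P(H_k)\lesssim E[W_k;\,H(m,r)\cap F_k]\quad\text{for some $W_k$ with}\quad\|W_k\|_{12}\lesssim2^{k/2}(\sigma_1\sqrt r+1). \tag{3}$$

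If $\ell_k\le n/2$, then $r=\ell$, and $H(m,r)\cap F_k$ is determined by time $\ell_k$. On $H_k$ we have $X_1(s)\ge\Delta s$ throughout $[\ell_k,n]$. Applying Lemma 6 from time $\ell_k$, with $y=\Delta n$, gives the first part of (3) for $W_k=|X_1(\ell_k)|+1$.

If $\ell_k>n/2$, take $W_k=|X_1(n)|+|X_2(n)|+\sigma_1\sqrt n$. This is at least $Z$ on $H(m,n)$, and here $n\le2^{k+1}r$. In both cases the norm bound follows from Rosenthal's inequality, which gives $\|X_j(s)\|_{12}\lesssim\sigma_j\sqrt s+1$.

Apply Hölder's inequality to (3) with exponents $12$, $6/5$, and $12$, and sum over $k$. This gives $Z\,P(H(m,n))\lesssim(\sigma_1\sqrt r+1)q$. Since $Z\ge\Delta n$,

$$\Delta\,P(H(m,n))\lesssim\frac1n+\frac{\Delta\sigma_1\sqrt r\,q}{Z}. \tag{4}$$

If $r\le2m$, the last term is at most $\sqrt{2m}/n\lesssim m^{1/4}n^{-3/4}$.

Otherwise, we use $Z\ge(\Delta\sigma_1)^{1/2}n^{3/4}$ to bound that term by $\sqrt{\Delta r}\,q\,n^{-3/4}$. If $r\le2/\Delta$, then $\sqrt{\Delta r}\,q\le\sqrt2$. In the only remaining case, $r\le2\sigma^2/\Delta^2$, and

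$$\bigl(\sqrt{\Delta r}\,q\bigr)^4\le\Delta^2r\,(m+\sigma^{-2})\le2(\sigma^2m+1)\le4m.$$

In each case (4) gives the stated bound. □

**Theorem 3.** *If $d=2$, Algorithm 1 with $\gamma=4/7$ has $R_T\lesssim T^{4/7}$ in every environment.*

*Proof.* Lemma 7 is condition (2) with $\vartheta=1/4$ and $A$ constant. Apply Lemma 3. □

**Corollary 1.** *For the Critical Points user on a line with $N\ge3$ points, the minimax regret of blind algorithms is $\Theta(T^{4/7})$. It exceeds that of sighted algorithms by a factor $\Theta(T^{1/14})$.*

*Proof.* Combine Theorems 1, 2, and 3. □

## Beyond One-Dimensional Curves

Mandel et al. name higher-dimensional domains as a direction for future work. There a point has more neighbors, and so a peak has more ways to stay hidden. Define

$$\vartheta_d=\min(\theta_d,\ \theta_{d-1}/2).$$

**Theorem 4.** *On any fixed graph of maximum degree $d\ge2$, the minimax regret of blind algorithms is $T^{\gamma_d+o(1)}$, where $\gamma_d=2/(3+2\vartheta_d)$.*

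The lower bound must now handle several noisy neighbors, which the algorithm may sample at different and changing rates. The following lemma shows that this freedom does not improve the exponent. Its proof uses the variational method of Donsker and Varadhan (1975).

**Lemma 8.** *Let $V_1,\dots,V_k$ be independent walks with standard Gaussian steps. Fix any coordinatewise nondecreasing sequence of integer vectors in $[m,g]^k$, where $1\le m\le g$ are integers. With probability $\gtrsim(m/g)^{\theta_k}$, every vector $(n_1,\dots,n_k)$ in the sequence has a coordinate $j$ with $V_j(n_j)\ge n_j/\sqrt g$.*

*Proof.* Extend the sequence to a path from $(m,\dots,m)$ to $(g,\dots,g)$ that raises one coordinate by one at each step. Along this path, $z=(V_j(n_j)/\sqrt{n_j})_j$ is a Markov chain whose marginal law is the standard Gaussian measure $\Gamma$. Raising $n_j$ applies the Ornstein–Uhlenbeck semigroup $P_h^j$, with generator $L_j=\frac12(\partial_j^2-z_j\partial_j)$, for time $h=\ln(1+1/n_j)$.

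Let $\phi(z)=|z|^{2\theta_k}\psi(z/|z|)$, where $\psi$ is the positive first eigenfunction in the definition of $\theta_k$. For $k=1$ take $\phi(z)=z^+$. Extend $\phi$ by zero outside $D_k$, and normalize it so that $\int\phi^2d\Gamma=1$. It is harmonic and homogeneous on $D_k$, so $\sum_jL_j\phi=-\theta_k\phi$ there. Integration by parts shows that the numbers $e_j=\frac12\int(\partial_j\phi)^2d\Gamma$ sum to $\theta_k$.

For bounded $u\ge0$, put $I(u)=\int_{D_k}\phi^2\ln u\,d\Gamma$. If $u$ is bounded away from zero and $u_h=P_h^ju$, then

$$\frac{d}{dh}I(u_h)=\frac12\int\Bigl[\phi^2(\partial_j\ln u_h)^2-2\phi\,\partial_j\phi\,\partial_j\ln u_h\Bigr]d\Gamma\ge-e_j.$$

Thus $I(P^j_hu)\ge I(u)-he_j$. This extends to all bounded $u\ge0$ by adding a positive constant and letting it decrease to zero. Also $I(\mathbf 1_{D_k}u)=I(u)$.

By a Gaussian change of mean, the desired probability is at least

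$$E\bigl[u_*(z_{\rm final});\ z\in D_k\text{ along the whole path}\bigr],\qquad u_*(z)=e^{-\|z\|_1-k/2}.$$

This equals $\int u_0\,d\Gamma$, where $u_0$ is obtained from $u_*$ by alternately multiplying by $\mathbf 1_{D_k}$ and applying the transition operators. Each coordinate runs for total time $\ln(g/m)$, so $I(u_0)\ge I(u_*)-\theta_k\ln(g/m)$. Finally, Jensen's inequality for the measure $\phi^2d\Gamma$ gives $\int u_0\,d\Gamma\ge\exp(I(u_0)-I(\phi^2))$. Both $I(u_*)$ and $I(\phi^2)$ are finite constants. □

*Proof of Theorem 4.* Write $\vartheta=\vartheta_d$, and note that $\vartheta\le1/4$.

*Lower bound.* Define $R$, $g\le T/2$, and $\varepsilon=g^{-1/2}$ as in Theorem 2, and let $s_0=w/\ln T$. Call a neighbor *noisy* if its observations are Gaussian with mean $\frac12-s_0\varepsilon$ and standard deviation $s_0$, clipped to within $w/2$ of that mean. The probability that any of its first $T$ observations is clipped decays faster than every power of $T$. We consider two $s_0\varepsilon$-peaks.

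In the first, all $d$ neighbors are noisy. By Lemma 1 and Lemma 8 with $m=1$, a silent schedule of at most $g$ samples produces no mark with probability $\gtrsim g^{-\theta_d}$.

In the second, take $m=\lceil\sqrt g\rceil$. Give the neighbor $j$ from Lemma 2 the same distribution as in Theorem 2, and make the other $d-1$ neighbors noisy. The event $G_1$ prevents marks until $j$ has $m$ samples. From then on all other neighbors have counts in $[m,g]$, and Lemma 8 applies. For seeds as in Lemma 2, no mark appears with probability $\gtrsim g^{-\theta_{d-1}/2}$.

Taking the better construction gives $R\gtrsim Tg^{-1/2-\vartheta}/\ln T$. Since $g\lesssim R+1$, we get $R\gtrsim(T/\ln T)^{\gamma_d}$.

*Upper bound.* We verify (2) with $A=T^{o(1)}$. Fix $\eta>0$ and put $L=n^\eta$. Write $\preceq$ for an inequality up to a factor $C_\eta L^C$, where $C$ depends only on $d$. By Bernstein's inequality, Fact 2 with large $p$, and Gaussian tail bounds, the following hold outside an event of probability $O_\eta(n^{-2})$, for all $j$ and all integers $1\le s\le n$:

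1. $X_j(s)<\Delta s$ whenever $s\ge L\max(\Delta^{-1},\sigma_j^2\Delta^{-2})$.
2. If $\sigma_j>0$, then $|\xi_j(s)|\le L\sqrt s$, and $|X_j(s)-\sigma_j\xi_j(t)|\le L$ for all $t\in[s,s+1]$.

The exceptional probability is negligible in (2). If $\Delta^2n\ge L$, property 1 rules out $H(m,n)$, so assume $\Delta^2n<L$. Let $\sigma=\sigma_d$ be the smallest standard deviation, and put

$$r=\min\bigl\{n,\ \lceil L\max(m,\Delta^{-1},\sigma^2\Delta^{-2})\rceil\bigr\}.$$

Suppose $H(m,n)$ and both properties hold. If $\sigma>0$, then

$$\max_j\bigl(\xi_j(t)-\xi_j(m)\bigr)\ge-L(\sigma^{-1}+\sqrt m)\qquad\text{for }t\in[m,r].$$

If $r<n$, property 1 shows that from time $r$ onward, only indices $j<d$ with $\sigma_j^2>\Delta$ can have $X_j(s)\ge\Delta s$. These indices satisfy $\sigma_j^{-1}\le\sqrt r$. Taking the maximum over them,

$$\max_j\bigl(\xi_j(t)-\xi_j(r)\bigr)\ge-2L\sqrt r\qquad\text{for }t\in[r,n].$$

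The two displayed events depend on disjoint Brownian increments, so they are independent. Lemma 4 gives, apart from the negligible exception,

$$P(H(m,n))\preceq\min\Bigl\{1,\frac{m+\sigma^{-2}}r\Bigr\}^{\theta_d}\Bigl(\frac rn\Bigr)^{\theta_{d-1}}\le\left(\frac{r\min(r,\,m+\sigma^{-2})}{n^2}\right)^{\vartheta}.$$

Here we use the trivial bound for the first event when $\sigma=0$ or $r<2m$, and for the second when $n<2r$. The last inequality uses $\vartheta\le\theta_d$ and $2\vartheta\le\theta_{d-1}$.

We claim that $\Delta^2r\min(r,m+\sigma^{-2})\preceq m$. By the definition of $r$, one of three cases holds.

- If $r\preceq m$, the claim follows from $\Delta^2r\le\Delta^2n<L$.
- If $r\preceq1/\Delta$, it follows from $\Delta^2r^2\preceq1$.
- If $r\preceq\sigma^2/\Delta^2$, it follows from $\sigma^2(m+\sigma^{-2})\le2m$.

Therefore

$$\Delta\,P(H(m,n))\preceq\Delta^{1-2\vartheta}(m/n^2)^{\vartheta}\preceq m^\vartheta n^{-1/2-\vartheta}.$$

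As $\eta$ was arbitrary, Lemma 3 completes the proof. □

**Corollary 2.** *We have $\gamma_3=3/5$, and $\gamma_d\to2/3$ as $d\to\infty$.*

*Proof.* Since $\theta_2/2=1/6$, the first claim requires $\theta_3\ge1/6$. Equivalently, the spherical eigenvalue must be at least $4/9$. Let $t$ be the cosine of the angle to $(1,1,1)$. The set $D_3\cap S^2$ lies in the cap $t\ge-\sqrt{2/3}$. On this cap $f(t)=2+\ln(1+t)+2t/7$ is positive, and its spherical Laplacian satisfies

$$\bigl((1-t^2)f'\bigr)'+\tfrac49f=-\tfrac19+\tfrac49\bigl(\ln(1+t)-t\bigr)<0.$$

A positive supersolution bounds the first Dirichlet eigenvalue from below (Barta's inequality), so that eigenvalue is at least $4/9$.

For the second claim, the function $\phi$ of Lemma 8 is a positive eigenfunction. Hence $\theta_d$ is the minimum of $\frac12\int|\nabla u|^2d\Gamma/\int u^2d\Gamma$ over functions vanishing outside $D_d$. For $u(z)=\min(1,\max_jz_j^+)$, the numerator tends to zero and the denominator to one. Thus $\theta_d\to0$. □

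## Discussion and Conclusion

A scientist's marks are not a full substitute for the data. For the Critical Points user, ignoring the y-values raises the minimax regret from order $T^{1/2}$ to order $T^{4/7}$, and the exponent approaches $2/3$ as points gain neighbors. The results also support a central idea of TESA. Among blind algorithms, the time of the last change in the marks is enough to decide how long to explore at the optimal rate.

Our results have several limitations. They concern the round-based regret (1) and a scientist who applies her rule without error. The hard environments depend on $T$, as is usual for minimax bounds, and we have not measured the loss on real datasets. We have not optimized the dependence on $N$, and for $d\ge3$ the bounds match only up to a factor $T^{o(1)}$. Finally, the sighted benchmark knows the scientist's threshold. We leave open whether an algorithm that reads the data, but must learn that threshold from her marks, can also achieve regret $O(\sqrt T)$.

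## References

Anscombe, F. J. 1963. Sequential medical trials. *Journal of the American Statistical Association* 58: 365–383.

Bañuelos, R.; and Smits, R. G. 1997. Brownian motion in cones. *Probability Theory and Related Fields* 108: 299–319.

Bray, A. J.; Majumdar, S. N.; and Schehr, G. 2013. Persistence and first-passage properties in non-equilibrium systems. *Advances in Physics* 62: 225–361.

DeBlassie, R. D. 1987. Exit times from cones in $\mathbb R^n$ of Brownian motion. *Probability Theory and Related Fields* 74: 1–29.

Denisov, D.; Sakhanenko, A.; and Wachtel, V. 2018. First-passage times for random walks with nonidentically distributed increments. *Annals of Probability* 46: 3313–3350.

Denisov, D.; and Wachtel, V. 2015. Random walks in cones. *Annals of Probability* 43: 992–1044.

Donsker, M. D.; and Varadhan, S. R. S. 1975. On a variational formula for the principal eigenvalue for operators with maximum principle. *Proceedings of the National Academy of Sciences* 72: 780–783.

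Mandel, T.; Boyd, J.; Carter, S. J.; Tanaka, R. H.; and Nammoto, T. 2021. AI-assisted scientific data collection with iterative human feedback. In *AAAI*.

Maran, D.; Bacchiocchi, F.; Stradi, F. E.; Castiglioni, M.; Gatti, N.; and Restelli, M. 2024. Bandits with ranking feedback. In *Advances in Neural Information Processing Systems* 37.

Perchet, V.; Rigollet, P.; Chassang, S.; and Snowberg, E. 2016. Batched bandit problems. *Annals of Statistics* 44: 660–681.

Sakhanenko, A. I. 1985. Estimates in an invariance principle (in Russian). *Trudy Instituta Matematiki* 5: 27–44.

Shao, Q.-M. 1995. Strong approximation theorems for independent random variables and their applications. *Journal of Multivariate Analysis* 52: 107–130.

Spitzer, F. 1958. Some theorems concerning 2-dimensional Brownian motion. *Transactions of the American Mathematical Society* 87: 187–197.

Vial, D.; Shakkottai, S.; and Srikant, R. 2020. One-bit feedback is sufficient for upper confidence bound policies. arXiv:2012.02876.

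Vogel, W. 1960. An asymptotic minimax theorem for the two armed bandit problem. *Annals of Mathematical Statistics* 31: 444–451.
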